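\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An Elementary Proof of the Separation Between Chernoff and
Convex-Order Optimality in Robust Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of distributions can maximize every Chernoff functional over two convex
uncertainty classes without being least favorable at a finite sample size.
G\"ul established this separation using a numerically generated example, a sign
lemma for exponential sums, and the $f$-divergence characterization of least
favorable pairs. This paper proves the same theorem without any of the three.
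The uniform distribution on three points is tested against the segment
$(1-\theta,\,2+2\theta,\,4-\theta)/7$, $0\le\theta\le1/2$. Chernoff optimality
reduces to the positivity of a square, the violated $f$-divergence is an affine
function of $\theta$, and least favorable pairs are excluded by comparing two
probabilities.
\end{abstract}

\begin{IEEEkeywords}
Robust hypothesis testing, least favorable distributions, Chernoff functional,
$f$-divergence, convex order.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A robust test must decide between two uncertainty classes $\mathcal G_0$ and
$\mathcal G_1$ without knowing which of their members generated the data. It is
usually designed for a pair of least favorable distributions (LFDs), and there
are two standard ways to select that pair. For large samples one maximizes the
Chernoff functional \cite{chernoff}
\[
D_u(G_0,G_1)=\int g_1^{u}g_0^{1-u}\,d\mu,\qquad u\in(0,1).
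\]
For finite samples one asks for a stochastic ordering of the likelihood ratio,
which amounts to minimizing all $f$-divergences
\cite{csiszar,huberstrassen,osterreicher}
\[
D_f(G_0,G_1)=\int f\!\left(\frac{g_1}{g_0}\right)g_0\,d\mu,
\qquad f\text{ convex},\quad f(1)=0.
\]

The two selections agree for contamination, total variation and band models
\cite{huber,fauss}. More generally, finite-sample minimax robustness implies
its asymptotic counterpart \cite{gulfinite}. G\"ul
\cite[Theorem~IV.2]{gul} showed that the converse fails, even if one pair
maximizes $D_u$ for all $u$ at once. Vera-Sig\"uenza and Esposito \cite{vera}
quote this result and give conditions under which a Chernoff maximizer is least
favorable. Related gaps are known between the Laplace-transform and stochastic
orders \cite{alzaid}, and between the R\'enyi and Blackwell orders \cite{mu}.
Those results compare two given distributions or experiments, whereas here an
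optimum over a convex class is required.

The proof in \cite{gul}, which appears to be the only one available, starts
from three probability vectors given to eight decimals. The sign of a
directional derivative is obtained from a lemma on the zeros of exponential
sums, whose hypotheses are checked numerically. The absence of finite-sample
LFDs is then deduced from the characterization in
\cite{huberstrassen,osterreicher}.

The present paper replaces this argument with a few lines of exact algebra.
The three-point space, the segment of alternatives, the use of concavity and the
hinge function are taken from \cite{gul}. The new step is to put the likelihood
ratios in geometric progression and to perturb by the second difference
$(-1,2,-1)$, which makes the directional derivative the negative of a square.
In addition, finite-sample LFDs are excluded directly from their definition.
The whole proof is in Section~\ref{sec:counterexample} and uses only the
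tangent-line inequality \eqref{eq:tangent}. Sections~\ref{sec:minimality}
and~\ref{sec:discussion} contain complements on which it does not depend.

\section{Preliminaries}\label{sec:prelim}

The sample space $\Omega$ is finite and $\mu$ is counting measure. A
distribution $G$ is identified with its probability vector $g$, and all such
vectors have positive entries. Minimax robustness is understood as in
\cite{gul}, that is, as the existence of a pair that is least favorable at all
thresholds.

\begin{definition}\label{def:smr}
Let $(\hat G_0,\hat G_1)\in\mathcal G_0\times\mathcal G_1$ and
$\hat l=\hat g_1/\hat g_0$. The pair is \emph{single-sample minimax robust}
(SMR) if, for every real $t$ and every $G_0\in\mathcal G_0$,
$G_1\in\mathcal G_1$,
\begin{equation}\label{eq:smr}
G_0[\hat l<t]\ge\hat G_0[\hat l<t]
\quad\text{and}\quad
G_1[\hat l<t]\le\hat G_1[\hat l<t].
\end{equation}
Its likelihood ratio test is \emph{finite-sample minimax robust} (FMR) if, for
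every $n\ge1$, these inequalities hold for $n$ independent observations and
their joint likelihood ratio.
\end{definition}

In particular, there is no FMR test if there is no SMR pair.

\section{The structural gap}\label{sec:gap}

For $u\in(0,1)$ the concave function $x^u$ lies below its tangents:
\begin{equation}\label{eq:tangent}
(x+h)^u\le x^u+u\,x^{u-1}h,\qquad x>0,\quad x+h>0.
\end{equation}

This suggests where to look for an example. Fix $g_0$, put $L=\hat g_1/g_0$,
and move $\hat g_1$ in a direction $v$ with $\sum_i v_i=0$. By
\eqref{eq:tangent}, $D_u$ cannot increase if $\sum_i v_iL_i^{u-1}\le0$. The SMR
property instead requires $\sum_{i:L_i<t}v_i\le0$ for every $t$. For $L$
proportional to $(1,2,4)$ and $v=(-1,2,-1)$, the first sum is the negative of a
square, while the partial sums of $v$ take both signs. On the scale of $\log L$,
this move is the familiar reversal of a mean-preserving spread
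\cite{rothschild}.

\section{The counterexample}\label{sec:counterexample}

\subsection{Construction}\label{sec:construction}

On $\Omega=\{1,2,3\}$ let
\[
g_0=\tfrac13(1,1,1),\qquad
q_\theta=\tfrac17(1-\theta,\;2+2\theta,\;4-\theta),
\]
and put $\mathcal G_0=\{g_0\}$,
$\mathcal G_1=\{q_\theta:0\le\theta\le\frac12\}$ and $\hat g_1=q_0$. The
likelihood ratio $L_\theta=q_\theta/g_0=3q_\theta$ satisfies, for all
$\theta\in[0,\frac12]$,
\begin{equation}\label{eq:ranges}
L_\theta(1)\in\bigl[\tfrac3{14},\tfrac37\bigr],\qquad
L_\theta(2)\in\bigl[\tfrac67,\tfrac97\bigr],\qquad
L_\theta(3)\in\bigl[\tfrac32,\tfrac{12}7\bigr].
\end{equation}
The classes are a point and a closed segment, hence convex and compact. They
are disjoint because $L_\theta(1)\ne1$.

\subsection{Uniform Chernoff dominance}\label{sec:chernoff}

Let $u\in(0,1)$. Applying \eqref{eq:tangent} at $x=1,2,4$ gives
\begin{align}
3^{1-u}\,7^{u}\,D_u(g_0,q_\theta)
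&=(1-\theta)^u+(2+2\theta)^u+(4-\theta)^u\nonumber\\
&\le1+2^u+4^u-u\theta\,\bigl(1-2\cdot2^{u-1}+4^{u-1}\bigr)\nonumber\\
&=3^{1-u}\,7^{u}\,D_u(g_0,q_0)-u\theta\,\bigl(1-2^{u-1}\bigr)^2.
\label{eq:square}
\end{align}
Hence $D_u(g_0,q_\theta)<D_u(g_0,q_0)$ whenever $\theta>0$.

\subsection{$f$-divergence violation}\label{sec:violation}

Let $f(x)=(x-\tau)_+$ with $\frac97\le\tau\le\frac32$. This range contains the
value $\tau=1.43448$ of \cite{gul}. By \eqref{eq:ranges}, only the third point
contributes to $D_f$, and
\begin{equation}\label{eq:hinge}
D_f(g_0,q_\theta)=\frac{L_\theta(3)-\tau}{3}=\frac{4-\theta}{7}-\frac{\tau}{3}.
\end{equation}
Hence $D_f(g_0,q_\theta)<D_f(g_0,q_0)$ whenever $\theta>0$.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
There are disjoint, convex and compact classes $\mathcal G_0,\mathcal G_1$ on a
three-point space, with all likelihood ratios in $[\frac3{14},\frac{12}7]$, and
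a pair $(g_0,\hat g_1)\in\mathcal G_0\times\mathcal G_1$ with the following
properties.
\begin{enumerate}
\item[\rm(i)] For each $u\in(0,1)$, the pair is the unique maximizer of $D_u$
over $\mathcal G_0\times\mathcal G_1$.
\item[\rm(ii)] For $f(x)=(x-1.43448)_+$, the pair is not a minimizer of $D_f$
over $\mathcal G_0\times\mathcal G_1$.
\item[\rm(iii)] The classes admit no FMR test.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the classes of Section~\ref{sec:construction}. Then \eqref{eq:square}
gives (i) and \eqref{eq:hinge} gives (ii). For (iii), suppose that some pair
$(g_0,q_\sigma)$ is SMR. By \eqref{eq:ranges},
$\{L_\sigma<\frac12\}=\{1\}$ and $\{L_\sigma<\frac32\}=\{1,2\}$. Under
$q_\theta$ these events have probabilities
\[
\frac{1-\theta}{7}\qquad\text{and}\qquad\frac{3+\theta}{7}.
\]
By \eqref{eq:smr}, both must be largest at $\theta=\sigma$. The first forces
$\sigma=0$ and the second forces $\sigma=\frac12$, a contradiction.
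\end{proof}

\begin{remark}
The same argument excludes a least favorable pair at each sample size $n$
separately. The joint likelihood ratio of $(g_0,q_\sigma)$ is smallest only at
$(1,\dots,1)$ and largest only at $(3,\dots,3)$. Thus the first point and the
complement of the second are events of the form occurring in \eqref{eq:smr}.
Their probabilities under $q_\theta$ are $((1-\theta)/7)^n$ and
$1-((4-\theta)/7)^n$, which again force both $\sigma=0$ and $\sigma=\frac12$.
\end{remark}

\section{Minimality of the construction}\label{sec:minimality}

Like the example in \cite{gul}, the present one uses three points, a single
null distribution and a segment of alternatives. Two points were shown to be
insufficient in \cite[Theorem~V.1]{gul}. The following variant shows that the
likelihood ratio must take three different values, whatever the size of
$\Omega$.

\begin{proposition}
Let $\mathcal G_0,\mathcal G_1$ be convex, and let $(\hat g_0,\hat g_1)$
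maximize $D_u$ for some $u\in(0,1)$. If $\hat l=\hat g_1/\hat g_0$ takes at most
two values, then the pair is SMR.
\end{proposition}

\begin{proof}
For constant $\hat l$ the inequalities \eqref{eq:smr} are trivial. Otherwise let
$a<b$ be its values and put $A=\{\hat l=a\}$. The directional derivatives of
$D_u$ toward $g_0\in\mathcal G_0$ and toward $g_1\in\mathcal G_1$ are
nonpositive, so
\[
(a^u-b^u)\bigl(G_0[A]-\hat G_0[A]\bigr)\le0,\qquad
(a^{u-1}-b^{u-1})\bigl(G_1[A]-\hat G_1[A]\bigr)\le0.
\]
Thus $G_0[A]\ge\hat G_0[A]$ and $G_1[A]\le\hat G_1[A]$. This is \eqref{eq:smr},
because each event $\{\hat l<t\}$ is $\emptyset$, $A$ or $\Omega$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} is an existence statement, and most of the saving comes
from the choice of example. The method nevertheless also covers the particular
vectors of \cite{gul},
\begin{align*}
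g_0&=(0.40194407,\;0.47871677,\;0.11933916),\\
\hat g_1&=(0.07550977,\;0.67274530,\;0.25174493),\\
v&=(-0.00255028,\;0.01518465,\;-0.01263437),
\end{align*}
with $\mathcal G_1=\{\hat g_1+\theta v:0\le\theta\le1\}$. The square is then
replaced by the weighted arithmetic--geometric mean inequality.

Put $L=\hat g_1/g_0$ and $\alpha=-v_1/v_2$, so that
$v=v_2(-\alpha,1,\alpha-1)$ with $0<\alpha<1$. To within $10^{-8}$ in each
entry, $\log L=(-1.67205090,\,0.34025768,\,0.74644687)$. Hence
$\sum_i v_i\log L_i$ lies between $5\cdot10^{-9}$ and $7\cdot10^{-9}$. This sum
is treated as zero in \cite{gul}, but it is enough that it is nonnegative, which
means $L_1^\alpha L_3^{1-\alpha}\le L_2$. Indeed, for $u<1$,
\[
\alpha L_1^{u-1}+(1-\alpha)L_3^{u-1}
>\bigl(L_1^\alpha L_3^{1-\alpha}\bigr)^{u-1}\ge L_2^{u-1}.
\]
So $\sum_i v_iL_i^{u-1}<0$, and (i) follows from \eqref{eq:tangent}. For (ii),
direct evaluation shows that the hinge divergence at $\theta=1$ is smaller than
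at $\theta=0$, by about $0.0114$. For (iii), the three likelihood ratios stay in
$(0,1)$, $(1,2)$ and $(2,3)$ along the segment. Since $v_1<0<v_1+v_2$, the
probabilities of $\{1\}$ and $\{1,2\}$ move in opposite directions, and the
proof of Theorem~\ref{thm:main} applies with the thresholds $1$ and $2$.

\section{Conclusion}

The separation between Chernoff and convex-order optimality is already visible
when $(1,1,1)/3$ is tested against a segment starting at $(1,2,4)/7$. Moving
mass from both outer points to the middle one lowers every Chernoff functional,
because $(1-2^{u-1})^2>0$. The same move lowers the miss probability at one
threshold and raises it at another, so no member of the segment is least
favorable at all thresholds.

\begin{thebibliography}{99}

\bibitem{chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis
based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23,
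pp.~493--507, 1952.

\bibitem{csiszar}
I.~Csisz\'ar, ``Information-type measures of difference of probability
distributions and indirect observations,'' \emph{Studia Sci. Math. Hungar.},
vol.~2, pp.~299--318, 1967.

\bibitem{huberstrassen}
P.~J. Huber and V.~Strassen, ``Minimax tests and the Neyman--Pearson lemma for
capacities,'' \emph{Ann. Statist.}, vol.~1, pp.~251--263, 1973.

\bibitem{osterreicher}
F.~\"Osterreicher, ``On the construction of least favourable pairs of
distributions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~43, pp.~49--55, 1978.

\bibitem{huber}
P.~J. Huber, ``A robust version of the probability ratio test,''
\emph{Ann. Math. Statist.}, vol.~36, pp.~1753--1758, 1965.

\bibitem{fauss}
M.~Fau\ss, A.~M. Zoubir, and H.~V. Poor, ``Minimax robust detection: Classic
results and recent advances,'' \emph{IEEE Trans. Signal Process.}, vol.~69,
pp.~2252--2283, 2021.

\bibitem{gulfinite}
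G.~G\"ul, ``From asymptotic to finite-sample minimax robust hypothesis
testing,'' arXiv:2602.19803, 2026.

\bibitem{gul}
G.~G\"ul, ``A structural separation between Chernoff and convex-order
optimality in robust testing,'' arXiv:2606.10977, 2026.

\bibitem{vera}
E.~Vera-Sig\"uenza and A.~R. Esposito, ``Finite sample bounds for composite
hypothesis testing,'' arXiv:2608.28068, 2026.

\bibitem{alzaid}
A.~Alzaid, J.~S. Kim, and F.~Proschan, ``Laplace ordering and its
applications,'' \emph{J. Appl. Probab.}, vol.~28, pp.~116--130, 1991.

\bibitem{mu}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``From Blackwell dominance in large
samples to R\'enyi divergences and back again,'' \emph{Econometrica}, vol.~89,
pp.~475--506, 2021.

\bibitem{rothschild}
M.~Rothschild and J.~E. Stiglitz, ``Increasing risk: I. A definition,''
\emph{J. Econom. Theory}, vol.~2, pp.~225--243, 1970.

\end{thebibliography}

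\end{document}
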